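# ReLU Networks with Several Outputs on Orthogonal Data: Incremental Learning Can Build a Lookup Table

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $n$ orthonormal inputs with scalar labels, gradient flow from vanishing initialization trains a two-layer ReLU network to an interpolator of nearly minimal norm. At large width the norm is exactly minimal. We ask whether this remains true for vector labels, and show that it does not. With two outputs there are bounded labels on which every sufficiently wide network learns a constant fraction of the points one at a time. It converges to a lookup table whose squared norm is of order $\sqrt n$ times the minimum. With about $\log_2 n$ outputs, a lookup table is reached at every width above a polynomial in $n$, and the factor is $\sqrt{n/\log n}$. We also show that with two outputs, interpolation can require width of order $2^{n/2}$, where one output needs only $\log n$.

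## 1 Introduction

Orthogonal data is one of the few settings in which the training of a ReLU network from small initialization is understood from start to finish. Boursier et al. (2022) proved that a network of exponential width reaches an interpolator of minimal $\ell_2$-norm. Dana et al. (2025) proved that logarithmic width suffices for interpolation. Town et al. (2026) described the trajectory between these widths. Neurons wake up one after another, each fits about half of the remaining points of its sign, and for bounded labels the final squared norm is $O(\sqrt n)$.

All these results concern a single output. *Is the good implicit bias due to the orthogonal inputs, or to the single output?* There are reasons to expect the former. On orthonormal inputs, a linear network learns vector labels one singular direction at a time and reaches minimal norm (Saxe et al., 2014). A ReLU network can fit each output coordinate with two neurons.

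**Contributions.** We show that the single output is essential. In the process of Town et al., a dormant neuron has a *mask*, the set of points on which it is active, and a *clock*, the logarithm of its norm. With one output, enlarging a mask only speeds up the clock. With two, the labels can force the neurons that see more of the unfitted points to be further behind. Incremental learning then proceeds one point at a time.

**Theorem 1 (Informal).** *Consider $n$ orthonormal inputs, width $m$ and vanishing initialization. For each statement below, there are labels for which it holds with high probability.*

1. *With two outputs and any $m\ge n2^n$, the flow interpolates, with squared norm $\Omega(\sqrt n)$ times the minimum.*
2. *With $(1+o(1))\log_2n$ outputs and any $m\ge n^{O(1)}$, the flow interpolates, with squared norm $\Omega(\sqrt{n/\log n})$ times the minimum.*
3. *With two outputs and any $m\ll2^{n/2}$, the flow does not interpolate.*

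### 1.1 Related work

**Incremental learning.** Saddle-to-saddle dynamics were established for linear and diagonal networks by Gidel et al. (2019) and Pesme and Flammarion (2023), among others. Kunin et al. (2025) proposed a general picture in which dormant neurons race to activate. Town et al. (2026) proved it for scalar labels on orthogonal data. We take from these two works the idea that a neuron carries its clock from one saddle to the next. Comparing a trajectory with an exact escape orbit is also an established technique (Li et al., 2021).

**Early alignment.** The dynamics near the origin were described by Maennel et al. (2018), and made rigorous by Kumar and Haupt (2024) and Boursier and Flammarion (2025). The latter also show that alignment can prevent interpolation on correlated inputs. Min et al. (2025) treat several outputs, for classification of orthogonally separable data under conditions on the initial directions.

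**Failures of norm minimization.** Small initialization can miss the minimal norm in matrix factorization (Razin and Cohen, 2020; Li et al., 2021) and for ReLU networks on correlated inputs (Chistikov et al., 2023). On orthogonal inputs, Boursier et al. (2025) showed that the exact minimum is missed below exponential width, because the optimal masks are absent at initialization. Our gap is polynomial in $n$, and it persists when every mask is present.

## 2 Setting

The inputs $x_1,\dots,x_n\in\mathbb R^d$ are orthonormal, with $d>n$, and the labels $y_i\in\mathbb R^k$ are non-zero. The network and the loss are
$$h_\theta(x)=\sum_{j=1}^m a_j\,\sigma(w_j^\top x),\qquad \mathcal L(\theta)=\frac12\sum_{i=1}^n|r_i|^2,\qquad r_i=y_i-h_\theta(x_i),$$
where $a_j\in\mathbb R^k$ and $\sigma$ is the ReLU. For arrays indexed by the points, such as $y$, $r$ and the output $h=y-r$, we write $\|\cdot\|$ for the Frobenius norm.

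The following assumptions are those of Town et al. when $k=1$.

**Assumption 1.** The vectors $a_j(0)/\alpha$ and $w_j(0)/\alpha$ are independent and uniform on their unit spheres.

**Assumption 2.** The parameters follow gradient flow with $\sigma'(0)=0$. Once $w_j^\top x_i$ is non-positive, it stays constant.

**Neuron dynamics.** Let $u_{ij}=\sigma(w_j^\top x_i)$. The *state* of neuron $j$ is $v_j=(a_j,u_j)$, and its *mask* is $S_j(t)=\{i:u_{ij}>0\}$. Masks can only shrink. The flow is
$$\dot v_j=H_{S_j}[r]\,v_j,\qquad H_S[r](a,u)=\Big(\sum_{i\in S}u_ir_i,\ \big(\mathbf 1_{i\in S}\langle a,r_i\rangle\big)_i\Big).\tag{1}$$
The matrix $H_S[r]$ is symmetric, with operator norm at most $\|r\|$. Equation (1) preserves $|a_j|=|w_j|\ge|u_j|$, so $\frac12\|\theta\|^2=\sum_j|a_j|^2$.

**Minimal norm.** Let $\theta_{\rm opt}$ be an interpolator of minimal norm, and let $Y_c\in\mathbb R^n$ collect the $c$-th coordinates of the labels. For $m\ge 2k$, using one neuron for the positive part of each $Y_c$ and one for its negative part gives
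$$\tfrac12\|\theta_{\rm opt}\|^2\le\sum_{c=1}^k\big(|Y_c^+|+|Y_c^-|\big)\le\sqrt{2k}\,\|y\|.\tag{2}$$

## 3 Limit process

While the network is small, $r\approx y$. The *frozen flow* $v_j^\circ$ is the solution of (1) with $r\equiv y$, started from $v_j(0)/\alpha$. Its mask is eventually a constant set $T_j$, which we call the *trimmed mask*.

Let $\lambda(T)^2$ be the top eigenvalue of $\Sigma_T=\sum_{i\in T}y_iy_i^\top$, so that $\lambda(T)$ is the top eigenvalue of $H_T[y]$. Call $T$ *stable* if $\Sigma_T$ has a top eigenvector $a$ with $\langle a,y_i\rangle\ge0$ for all $i\in T$.

**Proposition 2.** *Almost surely, the following hold for every neuron.*

1. *If $T_j\neq\emptyset$, then $T_j$ is stable, and $e^{-\lambda(T_j)t}v_j^\circ(t)$ converges to a non-zero top eigenvector of $H_{T_j}[y]$.*
2. *$|v_j^\circ(t)|\le|v_j^\circ(0)|\,e^{\lambda(T_j)t}$ for all $t\ge0$.*
3. *Fix $t_0$ later than the last change of mask. If $r\to y$ uniformly on $[0,t_0]$, then the solution of (1) from $v_j^\circ(0)$ converges uniformly to $v_j^\circ$ there, and eventually has mask $T_j$ at $t_0$.*

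Let $\lambda_0$ be the largest of the rates $\lambda(T_j)$. When the fastest neurons reach constant size, neuron $j$ has size about $\alpha^{1-\lambda(T_j)/\lambda_0}$. We call this exponent its *lag*. We now choose labels that tie the masks to the lags.

**The labels.** There are two kinds of points.

- Each *item* $i\in I$ has a level $l(i)\in[L]$, a vector $\psi_i\in\mathbb R^{k-1}$ and a constant $\beta_i>0$. Level 1 consists of a single item $\star$, and $\langle\psi_\star,\psi_i\rangle=1$ for all $i\in I$. Put $M=4\sum_{i\in I}|\psi_i|^2$.
- Each *anchor* $s$ has a weight $\omega_s$. There are $n_0\le M$ *main anchors* of weight $M/n_0$, and $L$ *switches* of weights $\delta_l=\eta^{L+3-l}$ for $l\in[L]$. Let $W$ be the total weight.

Here $\eta>0$ is small. The labels are
$$y_s=\sqrt{\omega_s}\,(1,-\eta\psi_\star),\qquad y_\star=(\eta W,\psi_\star),\qquad y_i=(-b_i,\psi_i)\quad(i\in I\setminus\{\star\}),$$
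where $b_i=\eta\,\delta_{l(i)}\beta_i$. We use two instances.

**Dataset A** has $k=2$. Each level has one item, with $\psi_i=1$ and $\beta_i=1/(2M)$. We take $n_0=M=4L$, so that $n=6L$.

**Dataset B** has $k=L=K+2$, for a large even $K$, and $n_0=1$. Let $e_0,\dots,e_K$ be an orthonormal basis of $\mathbb R^{k-1}$, and put $\psi_\star=e_0$. For $s\in[K]$, level $s+1$ has one item, called *helper $s$*, with $\psi=e_0+e_s$ and $\beta=1/(2M)$. Level $L$ has one item for each $B\subset[K]$ of size $K/2$, with
$$\psi_B=e_0-2\sum_{s\notin B}e_s,\qquad \beta_B=\frac{M-1}{(M-1)^2-MK/2}-M^{-5}.$$
Thus $n=\binom K{K/2}+O(K)$ and $k=(1+o(1))\log_2n$.

**The mechanism.** The fastest stable mask consists of all the anchors and $\star$. A neuron with this mask has $a_j$ along the first axis, so it loses every other item. A neuron that misses switch $l$ has lag of order $\delta_l$. It also tilts towards the items, just enough to keep those of level at most $l$.

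Once the anchors are fitted, these runners-up turn to their items. Since $\delta_1\ll\delta_2\ll\cdots$, they wake up level by level, and each finds only one of its points unfitted. In Dataset B, the helpers that a neuron keeps select a single item of the last level. This is why logarithmically many switches suffice there.

## 4 Implicit bias

Let $\mathbf e_i$ be the coordinate vector of point $i$. Define the unit states
$$\chi_i=\frac1{\sqrt2}\Big(\frac{y_i}{|y_i|},\ \mathbf e_i\Big)\quad(i\in I),\qquad \chi_0=\frac1{\sqrt2}\Big((1,0),\ \frac1{\sqrt{n_0}}\sum_{s\text{ main}}\mathbf e_s\Big).$$
A *table for $F\subset I$* is a configuration in which every $v_j$ is a non-negative multiple of some $\chi_i$ with $i\in F\cup\{0\}$. The squared multiples must sum to $2|y_i|$ for each $i\in F$, and to $2\sqrt M$ for $i=0$.

Apart from one ReLU unit for the anchors, a table for $I$ computes $\sum_{i\in I}y_i\,\sigma(x_i^\top x)$. We measure distances between configurations $(v_j)_j$ in the Euclidean norm.

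**Theorem 3.** *Consider Dataset A and $\varepsilon>0$. For all small enough $\eta$ and every $m$, the following holds with probability at least $1-n\exp(-m/2^{n+3})$. For all small enough $\alpha$, the flow converges to an interpolator $\theta_\infty$ within $\varepsilon$ of a table for $I$. All labels have norm at most $2$, and*
$$\tfrac12\|\theta_\infty\|^2\ge n/6,\qquad \tfrac12\|\theta_{\rm opt}\|^2\le2\sqrt n.$$

At the widths where this probability is close to one, generic scalar labels are learned with minimal norm (Boursier et al., 2022). Two is therefore the least number of outputs for which such a gap occurs. The next result reaches the mildly overparameterized regime.

**Theorem 4.** *There are absolute constants $C_0,c_0>0$ with the following property. Consider Dataset B with $K\ge C_0$ and $d\ge n^2$, and let $\varepsilon>0$. For all small enough $\eta$ and every $m$, the following holds with probability at least $1-n\exp(-m/n^{C_0})$. For all small enough $\alpha$, the flow converges to an interpolator $\theta_\infty$ within $\varepsilon$ of a table for $I$, and*
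$$\|\theta_\infty\|^2\ge c_0\sqrt{n/\log n}\;\|\theta_{\rm opt}\|^2.$$

The labels of Dataset B have unequal sizes, but this alone cannot cause the gap. For scalar labels of any sizes, apply the halving argument of Town et al. with a union bound over sequences of $O(\log n)$ neurons. With high probability, each jump of their limit process fits a quarter of the remaining points of its sign, until $O(\log n\log m)$ are left. There are therefore $O(\log n\log m)$ jumps. By Cauchy–Schwarz, the ratio of squared norms is $O(\log n)$ at polynomial width.

**Sketch of proof.** Appendix B classifies the stable masks and shows that the ones we need occur. Appendix C follows the trajectory through four phases.

- *Fitting the anchors.* The fastest neurons grow along a singular direction. A convexity argument shows that the runners-up keep their items meanwhile, although their margins are tiny.
- *Fitting the first item.* The fastest neurons are also active on $\star$, so their saddle is unstable. We show that level 1 wakes up before this instability develops.
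- *Fitting the other items.* By induction, each jump adds entries to the table and barely moves the existing ones.
- *Convergence.* The loss vanishes before any slower neuron wakes up.

## 5 Interpolation

Trimming can also remove a point from every mask.

**Theorem 5.** *Let $n=2n_1+1$. Give $n_1$ points the label $(1,-\eta)$, another $n_1$ points the label $(-1,-\eta)$, and the last point the label $(0,1/2)$. For all small enough $\eta>0$ and every $m$, the following holds with probability at least $1-3m\,2^{-n/2}$. For all small enough $\alpha$, we have $h_{\theta(t)}(x_n)=0$ from some time on.*

Three neurons can interpolate these labels. The failure covers the whole range $\log n\lesssim m\ll2^{n/2}$ in which Town et al. describe the scalar dynamics.

## 6 Conclusion

On orthogonal data, both interpolation at logarithmic width and near-minimal norm depend on having one output. With two outputs, incremental learning can lead to memorization, and further width does not help.

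Our labels are worst-case, and we do not quantify how small $\eta$ and $\alpha$ must be. The lags in the construction are tiny, so the required $\alpha$ is far below practical scales. It remains open whether a bounded number of outputs allows a polynomial gap at polynomial width, and what happens for random vector labels.

# Appendix

Positive constants $C,c$ may depend on $n$ and on the item data $(\psi_i,\beta_i)$. They do not depend on $\eta$, $m$, the initial directions or $\alpha$. Primed constants $C',c'$ may depend on everything except $\alpha$.

## A Proof of Proposition 2

Fix the initial mask $S$. We first exclude two events:

- some point $i$ is lost at a time when $\langle a,y_i\rangle=0$;
- the final mask $T$ is non-empty, and the state at the last change of mask is orthogonal to the top eigenspace of $H_T[y]$.

Suppose the mask becomes $T\subset S$ after losses at times $(s_i)_{i\in S\setminus T}$. Solving backwards recovers the initial state from these times and from the state in $\mathbb R^k\times\mathbb R^T$ at time $\max_i s_i$ (time $0$ if $T=S$). This recovery map is locally Lipschitz between spaces of equal dimension, so it preserves null sets. In either event, the later state lies in a proper subspace.

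Both events are therefore Lebesgue-null in $\mathbb R^k\times\mathbb R^S$. They are invariant under scaling, and $u(0)$ has a density because $d>n$. Hence they have probability zero.

*Item 1.* The flow is eventually linear, so $e^{-\lambda t}v^\circ$ tends to a non-zero top eigenvector $(a,u)$. Then $\Sigma_Ta=\lambda^2a$ and $\langle a,y_i\rangle=\lambda u_i\ge0$ on $T$.

*Item 2.* The derivative of $\log|v^\circ|$ is the Rayleigh quotient of the current matrix at $v^\circ$. It is non-decreasing between losses. It is continuous at a loss, because the lost coordinate is zero. So $\log|v^\circ|$ is convex, with limiting slope $\lambda(T)$.

*Item 3.* Cap all loss times at $t_0$, and take a subsequence along which the perturbed ones converge, to $\bar s_i$ say. The solutions converge uniformly to the solution $\bar v$ of the frozen system in which point $i$ is switched off at $\bar s_i$. We have $\bar u_i\ge0$, and $\bar u_i(\bar s_i)=0$ if $\bar s_i<t_0$.

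If some $\bar s_i\neq s_i$, choose such an $i$ with $\min(s_i,\bar s_i)$ smallest. Up to that time $\bar v=v^\circ$. The case $\bar s_i<s_i$ gives $u_i^\circ(\bar s_i)=0$, which is false. In the case $s_i<\bar s_i$, the loss is transversal, so $\bar u_i$ becomes negative, which is also false. Hence $\bar v=v^\circ$ and the loss times converge. ∎

## B Masks of the two datasets

Let $T_0$ consist of all the anchors and $\star$. Then $\Sigma_{T_0}$ is block diagonal, with top eigenvector $(1,0)$. Its non-zero eigenvalues are $\lambda_0^2=W+\eta^2W^2$ and $1+\eta^2W$.

**Lemma 6.** *For small $\eta$, every stable mask $T\neq T_0$ is of one of two kinds.*

- *A* follower mask of level $l$ *contains $\star$ and all main anchors, and its largest missing switch is $l$. Its items have level at most $l$, and $c\delta_l\le\lambda_0-\lambda(T)\le C\delta_l$.*
- *A* slow mask *has $\lambda_0-\lambda(T)\ge c\eta^2$.*

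*Proof.* If a main anchor is missing, then $\lambda^2\le M-1+o(1)$ and $T$ is slow. Otherwise $\lambda^2\to M$, the other eigenvalues are at most $M/4+o(1)$, and the top eigenvector is $(1,\zeta)$ with $\zeta\to0$.

Let $\delta$ be the total weight of the missing switches, and let $P$ be the set of items in $T$ other than $\star$. Put $\zeta_i=\langle\zeta,\psi_i\rangle$ and $\mu_i=\zeta_i-b_i$. Stability gives $0\le\mu_i\le\zeta_i$ on $P$, so $|\sum_P\mu_i\psi_i|\le|\zeta|\sum_P|\psi_i|^2$.

If $\star\notin T$, the eigenvector equations give
$$\lambda^2|\zeta|\le(1+o(1))\eta W+M|\zeta|/4,\qquad \lambda^2\le W(1+\eta|\zeta|).$$
Hence $|\zeta|\le2\eta$ and $\lambda_0^2-\lambda^2\ge\eta^2W(W-2)$, so $T$ is slow.

If $\star\in T$, put $\gamma=1+\eta^2(W-\delta)$. The equations are
$$\lambda^2=\lambda_0^2-\delta+\eta\delta\zeta_\star-\sum_Pb_i\mu_i,\qquad \lambda^2\zeta=(\eta\delta+\gamma\zeta_\star)\psi_\star+\sum_P\mu_i\psi_i.\tag{3}$$
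They give $|\zeta|\le2\eta\delta/M$. If $\delta=0$, this forces $P=\emptyset$ and $T=T_0$. Otherwise $\delta\sim\delta_l$, and $b_i\le\zeta_i$ excludes items above level $l$. The first equation then gives $\lambda_0^2-\lambda^2\sim\delta_l$. ∎

For a follower mask, the second equation in (3) also gives $\zeta_\star>0$.

We next record the linear flow on a mask containing $\star$ and all main anchors. Suppose the residual equals $y$, except that first coordinates on $T_0$ are multiplied by a factor $R(t)$. Write $a=(p,z)$, $z_i=\langle z,\psi_i\rangle$ and $q_i=z_i-\zeta_ip$. Put $A=\eta Wu_\star+\sum_s\sqrt{\omega_s}\,u_s$, where the sum is over the anchors of the mask. Then
$$\begin{aligned}
&\dot u_s=\sqrt{\omega_s}(Rp-\eta z_\star),\qquad \dot u_\star=\eta WRp+z_\star,\qquad \dot u_i=\mu_ip+q_i\quad(i\in P),\\
&\dot p=RA-\sum_Pb_iu_i,\qquad \dot A=(\lambda_0^2-\delta)Rp+\eta\delta z_\star,\\
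&\ddot z=(\eta\delta Rp+\gamma z_\star)\psi_\star+\sum_P\dot u_i\,\psi_i.
\end{aligned}\tag{4}$$

**Lemma 7.** *For both datasets and small $\eta$, the following hold.*

1. *A follower mask of level $l$ contains at most one item of level $l$. Its items satisfy $\langle\psi_i,\psi_{i'}\rangle\ge1$, and $\mu_i>0$ on $P$.*
2. *A neuron has trimmed mask $T_0$ with probability at least $\pi$. For each item $i$, it has a follower mask of level $l(i)$ containing $i$ with probability at least $\pi$. Here $\pi=2^{-n-3}$ for Dataset A, and $\pi=n^{-C_0}$ for Dataset B with $d\ge n^2$.*

*Proof of item 1.* Consider a mask that contains $\star$ and all main anchors, has largest missing switch $l\ge2$, and has no item above level $l$. Let $Q$ be its items below level $l$, and $Q'$ those of level $l$. By (3), $\zeta/(\eta\delta_l)$ converges as $\eta\to0$ to the solution $Z$ of
$$Z=G\Big(\psi_\star+\sum_{Q'}\bar\mu_i\psi_i\Big),\qquad \bar\mu_i=\langle Z,\psi_i\rangle-\beta_i,\qquad G=\Big(M-\sum_Q\psi_i\psi_i^\top\Big)^{-1}.\tag{5}$$
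Put $\bar\mu_i^0=\langle G\psi_\star,\psi_i\rangle-\beta_i$. Then $\bar\mu=\bar\mu^0+V\bar\mu$, where $V=(\langle\psi_i,G\psi_{i'}\rangle)_{i,i'\in Q'}$ satisfies $0\preceq V\preceq1/3$.

Take level $L$ of Dataset B, and let $B'$ be the set of helpers in $Q$. Solving for $G\psi_\star$ gives
$$\langle G\psi_\star,\psi_B\rangle=\frac{M-1-2|B'\setminus B|}{(M-1)^2-M|B'|}.$$
This is uniquely maximized at $B'=B$. Indeed, adding an element of $B$ to $B'$ increases it. For $B'\supset B$, it decreases with $|B'\setminus B|$, because $(M-1)(M-2)>MK$. Distinct values differ by at least $M^{-4}$, since $M$ is an integer.

So $\bar\mu^0_B=M^{-5}$ if $B=B'$, and $\bar\mu_B^0\le-M^{-5}$ otherwise. If the mask is stable for arbitrarily small $\eta$, then $\bar\mu\ge0$, and
$$\tfrac23|\bar\mu|^2\le\langle\bar\mu,\bar\mu^0\rangle\le M^{-5}|\bar\mu|.$$
Thus $|\bar\mu-\bar\mu^0|\le M^{-5}/2$. This forces $Q'\subset\{B'\}$, with $\bar\mu_{B'}>0$ if $B'\in Q'$.

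All other levels have only one item, and the inner products can now be read from the definitions. Finally, (3) gives $\zeta_i\ge\eta\delta/\lambda^2$, so $\mu_i>0$ whenever $\beta_i=1/(2M)$.

*Proof of item 2.* For an item $i$, let $T$ consist of all anchors except switch $l(i)$, the items $\star$ and $i$, and the helpers in $B$ if $i=B$. For $i=\star$, this mask is stable by (3). Otherwise $\bar\mu_i^0>0$, so $\bar\mu_i>0$. The Neumann series for $G$ in (5) shows that $Z$ has positive inner product with the other items of $T$. So $T$ is stable for small $\eta$. The rest of the argument also covers $T=T_0$.

Suppose that at some time a frozen neuron has mask $T$. Suppose also that, uniformly in small $\eta$, its state is then bounded, and $p$, all activations on $T$ and all $z_i$ on $T$ are bounded below by a positive number. We claim that it loses no further point.

At $\eta=0$, the top eigenvalue of $H_T[y]$ is simple, and $e^{-\lambda t}p(t)$ is bounded below. Since $e^{t(H_T[y]-\lambda)}$ converges uniformly in $t\ge0$ as $\eta\to0$, we have $p>\eta|z_\star|$ at all times, for small $\eta$. So the anchor activations increase. Next, (3) and (4) with $R=1$ give
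$$\ddot q_i=(\gamma-\eta\delta\zeta_i)\,q_\star+\sum_{i'\in P}\big(\langle\psi_i,\psi_{i'}\rangle+\zeta_ib_{i'}\big)q_{i'}.$$
The coefficients are non-negative, and initially $q_i,\dot q_i>0$ for small $\eta$. So the $q_i$ stay positive, and the item activations increase too. This proves the claim.

For Dataset A, the claim applies at time $0$ if the initial mask is $T$ and $p,z>0$. This has probability $2^{-n-2}$. Fatou's lemma gives the bound for small $\eta$.

For Dataset B, let $B$ be the last-level item of $T$, or put $B=[K]$ if there is none. Write $a(0)=g/|g|$, where $g=(g_p,g_0,\dots,g_K)$ is standard Gaussian. Require the following.

- The initial mask contains $T$, and contains nothing else apart from last-level items. Also $|u(0)|^2\le2/n$.
- We have $g_p\in[1,2]$, $g_s\in[1,2]$ for $s\in B$, and $|g_s|\le1/2$ for $s\in[K]\setminus B$.
- The sum $\Gamma=\sum_{s\in[K]\setminus B}g_s$ lies in $[0,\sqrt K]$, and $g_0-2\Gamma\in[1/4,1/2]$.

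These events have joint probability $e^{-O(K)}=n^{-O(1)}$. For the first one, we use Markov's inequality, $d\ge n^2$, and the independence of the signs of the $w^\top x_i$ from their magnitudes.

On these events, $z_i(0)\ge\kappa$ for the items of $T$, and $z_i(0)\le-\kappa$ for the other last-level items, where $\kappa=1/(4|g|)=\Omega(K^{-1/2})$. While these margins exceed $\kappa/2$, the unwanted items are lost by time $2|u(0)|/\kappa$. Their activations have total time integral at most $|u(0)|^2/\kappa$. The $O(K)$ wanted items have activations at most $K^{O(1)}|u(0)|$ until then.

So $z$ moves by at most $K^{O(1)}/n+C\eta$, and for large $K$ the margins do persist. The neuron reaches mask $T$ in a state to which the claim applies, and Fatou's lemma concludes. ∎

## C Proof of Theorems 3 and 4

Call a neuron a *leader*, a *follower* or *slow* according to whether its trimmed mask is $T_0$, a follower mask, or slow or empty. Leaders have level $0$. Slow neurons have level $L+1$, and we put $\delta_{L+1}=\eta^2$. For a leader or follower mask $T$, let $\chi(T)$ be the unit top eigenvector of $H_T[y]$ with $p>0$. Its activations on $T$ are positive, by Lemma 7.

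**Proposition 8.** *Fix $\varepsilon>0$ and let $\eta$ be small enough. Consider any width and any initial directions that satisfy Proposition 2. Suppose that there is a leader, and that each item lies in the trimmed mask of a follower of its own level. Then for all small enough $\alpha$, the flow converges to an interpolator within $\varepsilon$ of a table for $I$.*

*Proof of Theorems 3 and 4.* By Lemma 7, the hypothesis fails with probability at most $ne^{-\pi m}$. A table has $\sum_j|a_j|^2=\sqrt M+\sum_I|y_i|$, and we may decrease $\varepsilon$.

For Dataset A, this sum is at least $L+2\sqrt L$, whereas (2) gives $3\sqrt L+o(1)$. For Dataset B, it is $\Omega(n\sqrt K)$, whereas $\|y\|^2=O(nK)$ and (2) gives $O(K\sqrt n)$. ∎

Suppose that Proposition 8 fails. Then there is a sequence $\eta\to0$, each term with a width and initial directions for which the conclusion fails at arbitrarily small $\alpha$. We choose such an $\alpha$ for each term, as small as needed, and prove the conclusion along a subsequence. The notation $o(1)$ refers to this sequence.

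Put $\tau=\log(1/\alpha)$. A quantity is *negligible*, and is written $\nu$, if it is at most $C'\alpha^{c'}$. Its integral over a time $C'\tau$ is again negligible. Each estimate below is derived up to the first time one of its hypotheses fails, and then shows that none does. We use Lemmas 10 and 11 from Appendix E.

### C.1 Phase 1: Fitting the anchors

By Proposition 2, every neuron has its trimmed mask at some time independent of $\alpha$. From then on,
$$|v_j(t)|\le C'\alpha\exp\Big(\lambda(T_j)t+\int_0^t\|h\|\Big).\tag{6}$$
Up to $t_0=\tau/(2\lambda_0)$, this gives $\|h\|\le C'\alpha$. So leaders and followers track their frozen flows and lose no further point. Their spectral gaps exceed $\lambda_0/3$. At $t_0$, each is therefore a multiple of $\chi(T_j)$ up to relative error $C'\alpha^{1/6}$, and has size at least $c'\alpha e^{\lambda(T_j)t_0}$.

Compare the leaders with $v_j^*=\rho_j(t)\chi(T_0)$, started from these multiples, where
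$$\dot\rho_j=\lambda_0R\rho_j,\qquad R=1-\frac{\sum_j\rho_j^2}{2\lambda_0}=\frac1{1+e^{2\lambda_0(t-t_1)}}.$$
This defines $t_1$, and $|t_1-\tau/\lambda_0|\le C'$. The $v_j^*$ solve (1) exactly in the absence of other neurons. Their residual $r^*$ is the one considered in (4).

Let $\lambda_1$ be the rate of the level-1 mask, and put $\varrho=\alpha e^{\lambda_1t_1}$. By Lemma 6, $\alpha^{C\delta_1}\le\varrho\le\alpha^{c\delta_1}$. On any interval $[t_0,t_1+C']$, estimate (6) bounds the output of the non-leaders by $C'\varrho^2e^{2\lambda_1(t-t_1)}$. Lemma 10(b) with $\Lambda=\lambda_0<2\lambda_1$ bounds the total error of the leaders:
$$D(t)\le C'(\alpha^{1/6}+\varrho^2)\,e^{\lambda_0(t-t_1)}\le C'\varrho^2e^{\lambda_0(t-t_1)}.\tag{7}$$
Hence on this interval the leaders lose no point, $\int\|h\|\le C'$, and $\int\|r-r^*\|$ is negligible.

The next lemma shows that the followers survive this phase.

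**Lemma 9.** *Let $T$ be a follower mask with rate $\lambda$. Let $v=(p,z,u)$ solve $\dot v=H_T[r^*]v$ from $v(t_0)=\chi(T)$, and let $t'$ be the first time at which $z_\star=p$. Then:*

- *$t'\le t_1+C'$ and $R(t')=o(1)$;*
- *on $[t_0,t']$, all activations on $T$ are at least $c'e^{\lambda(t-t_0)}$;*
- *at $t'$, every item $i\in T$ has $\min(u_i,\langle a,y_i\rangle)\ge c|a|$.*

*Proof.* We have $\|r^*-y\|\le C\min(1,e^{2\lambda_0(t-t_1)})$. Use Duhamel's formula up to $t_1-C$, and $|\dot v|\le C|v|$ afterwards. For each fixed $\Delta$, this shows that $|v(t)|e^{-\lambda(t-t_0)}$ is bounded above and below on $[t_0,t_1+\Delta]$, uniformly in $\eta$ and $\alpha$.

The norm $N$ of the block $(z,(u_i)_{i\in I})$ satisfies $\dot N\le\frac12\sqrt M\,N+C\eta|v|$ and $N(t_0)\le C\eta$. So $N=o(|v|)$ on $[t_0,t_1+\Delta]$.

At $t_0$ we have $q_i=0$ and $\dot q_i=(1-R)A\zeta_i>0$. Consider the maximal subinterval of $[t_0,t']$ on which $p$ and all activations are positive and all $q_i\ge0$. Since $0<R<1$ and $\dot R<0$, equations (3) and (4) give there
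$$\ddot p\le R\lambda^2p+\eta\delta q_\star,\qquad \ddot z_i\ge R\lambda^2\zeta_ip+\gamma q_\star.$$
Hence $\ddot q_i\ge(\gamma-\eta\delta\zeta_i)q_\star\ge0$, and every $q_i$ increases.

By (3) and (4), $z$ is a non-negative combination of the $\psi_i$ with $i\in T$. So $z_i\ge z_\star$ and $|z|\le Cz_\star\le Cp$. Also $|u|=|a|$, because the linear flow preserves $|a|^2-|u|^2$. It follows that $-Cp\le\dot p\le CRp$. Moreover $\ddot z_\star\ge z_\star$ and $\dot z_\star(t_0)=\lambda z_\star(t_0)$, so $\dot z_\star\ge z_\star$.

For an item we have $\dot u_i\ge c'p$, which together with $\dot p\le Cp$ gives $u_i\ge c'p$. For an anchor,
$$\frac{u_s(t)}{\sqrt{\omega_s}}=\frac{(1-\eta\zeta_\star)\,p(t_0)}{\lambda}+\int_{t_0}^t(Rp-\eta z_\star)\ \ge\ cp(t)-\eta z_\star(t)\ \ge\ \frac c2\,p(t).$$
So the maximal subinterval is all of $[t_0,t']$.

At $t'$ we have $N\ge c|v|$, so $t'-t_1\to\infty$ and $R(t')=o(1)$. After $t_1$, the ratio $z_\star/p\ge\zeta_\star$ has logarithmic derivative at least $1-CR$, so $t'\le t_1+C'$. This gives the first two assertions.

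Finally, $|\dot v|\le C|v|$ shows that on $[t'-c,t']$, both $\dot u_i$ and $\langle a,y_i\rangle$ are at least $z_\star-C\eta p\ge c|a(t')|$. This gives the third. ∎

Apply Lemma 10(a) to each follower, with $\Lambda=\lambda(T_j)+\|r^*-y\|$. Up to $t'$, the follower tracks a multiple of the solution in Lemma 9 with negligible relative error.

From then on, Lemma 11 applies to each of its items $i$, as long as $r$ is $o(1)$-tame in the sense defined there and $r_i=y_i+o(1)$. The comparisons below verify tameness at every stage. So a follower keeps each unfitted item, and does not shrink by more than a constant factor meanwhile.

In particular $z_\star\ge c|a|$ for the rest of this phase. On every anchor that the follower still has,
$$\dot u_s\le\sqrt{\omega_s}\,(R-c\eta+\nu)\,|a|.$$
As $u_s\le|a|$, every follower loses all its anchors by a time $t_*\le t_1+C'$. We also take $R(t_*)\le\eta$.

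At $t_*$, a neuron of level $l\ge1$ has norm at most $\alpha^{c\delta_l}$. If it is a follower, its norm is at least $\alpha^{C\delta_l}$. Since $\|r\|\le C$ at all times,
$$\text{neurons of level above }l\text{ stay below }\alpha^{c\delta_{l+1}}\text{ until }\bar t_l:=t_*+\eta^{-1/2}\delta_l\tau\qquad(l\in[L]).\tag{8}$$

**The anchors act as one point.** Let $\Pi$ project the anchor coordinates onto the orthogonal complement of $(\sqrt{\omega_s})_s$, so that $\Pi y=0$. Split the output on the anchors as $h^0+h'$, where $h^0$ comes from the leaders. Up to $\bar t_L$, $h'$ is negligible. While the leaders keep all the anchors,
$$\frac12\frac d{dt}\sum_{\text{leaders}}|\Pi u_j|^2=-\langle\Pi h^0+\Pi h',\Pi h^0\rangle\le\frac14\|h'\|^2.$$
So $\Pi u_j$ and $\Pi r$ are negligible. Consequently, no leader loses a switch while the activations of the leaders on the main anchors are at least $c'$.

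### C.2 Phase 2: Fitting the first item

**The plateau.** Let $\rho(t)^2$ be the sum of $|v_j|^2$ over level 1. These neurons now have mask $\{\star\}$, and $c'\varrho\le\rho(t_*)\le C'\varrho$. Let $t_2$ be the first time at which $\rho=\eta^{2/3}$.

We continue the comparison of Phase 1 on $[t_*,t_2]$, under the hypothesis that each leader has error $D_j\le\eta\rho_j/2$. The leaders then keep their masks, since $\chi(T_0)$ has activation at least $\eta$ on $\star$. The residual is within $C\eta$ of $0$ on the anchors and of $y$ on the items. Lemma 11 gives
$$\rho(s)\le C\rho(t)\,e^{-0.9(t-s)}\qquad(t_*\le s\le t).$$
Hence $t_2\le t_*+C\delta_1\tau$, and by (8) the non-leaders have output at most $\rho^2$.

We can now take $\Lambda=1.1$. Lemma 10(b) gives $\frac d{dt}D^2\le3D^2+\rho^4$. Integrating from (7), and then applying Lemma 10(a), we obtain
$$D(t)+\max_j\frac{D_j(t)}{\rho_j}\le C\rho(t)^2+C'\varrho^2e^{1.5(t-t_*)}\le C\eta^{4/3}+C'\varrho^{1/3}.$$
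The last step uses $e^{0.9(t-t_*)}\le C'/\varrho$. This confirms the hypothesis. Since $t_2-t_*\ge c\delta_1\tau$, Lemma 11 also shows that each level-1 neuron has direction $\chi_\star+O(\eta)$ at $t_2$.

**The jump.** We compare levels 0 and 1 with an exact solution for the labels at $\eta=0$, which differ from $y$ by $O(\eta)$.

In this reference, the leaders are constant multiples of $\chi_0$, proportional to $\rho_j(t_2)$, that fit the anchors. A level-1 neuron equals $|v_j(t_2)|f(t)$ times the $\eta=0$ version of $\chi_\star$, where
$$\dot f=\big(1-\tfrac12\eta^{4/3}f^2\big)f,\qquad f(t_2)=1.$$
The reference leaders are stationary even if $\star$ is in their mask, because their output weights are orthogonal to the reference residual at $\star$.

Lemma 10(b), with $\Lambda=1$ and $\|e\|\le C\eta$, gives
$$D+\|r-r^*\|\le C\eta e^{t-t_2}\qquad\text{until }e^{t-t_2}=\eta^{-3/4}.$$
By Lemma 10(a), each leader has relative error at most $C\eta^{1/4}\log(1/\eta)$. Each level-1 neuron has relative error at most $C\eta^{1/6}$, since $f\ge c\eta^{1/12}e^{t-t_2}$. So the activations used by the reference stay positive.

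At the end, $\eta^{4/3}f^2\to2$. The network is then within $o(1)$ of a table for $\{\star\}$.

### C.3 Phase 3: Fitting the other items

We use the following inductive hypothesis for a set $F\subset I$ whose highest level is $l'$.

- $F$ contains every item below level $l'$, and the time is at most $t_*+C\delta_{l'}\tau$.
- The network is within $o(1)$ of a table for $F$. The neurons whose trimmed masks meet $I\setminus F$ have total norm $o(1)$.
- Each leader has norm at least $c'$ and direction $\chi_0+o(1)$.
- The residual has been $o(1)$-tame since Phase 1, and equal to $y+o(1)$ on $I\setminus F$.

Phase 2 establishes this for $F=\{\star\}$. Suppose $F\neq I$, and let $l$ be the lowest level of an item outside $F$. A neuron of level at most $l$ is a *candidate* if its trimmed mask meets $I\setminus F$, and is *settled* otherwise. By Lemma 7, each candidate has exactly one item outside $F$. The remaining neurons are negligible until $\bar t_l$.

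**The fitted points.** Let $\bar F$ consist of $F$ and the anchors. Put $E=\|r_{\bar F}\|$ and $A_j=\sum_{i\in\bar F}u_{ij}r_i$. By (1),
$$\frac12\frac d{dt}E^2\le-\sum_j\langle A_j,\dot a_j\rangle.$$
A settled neuron has $\dot a_j=A_j$ and $|\dot v_j|\le E|v_j|$. So the settled neurons stay within $o(1)+C\int E$ of the table, where the integral starts at the current step.

In the table itself, $\sum_j|A_j|^2\ge(1-o(1))E^2-\|\Pi r\|^2$. Also $\|\Pi r\|\le\min(E,\nu)$. Therefore, while $\int E\le c$,
$$\dot E\le-\frac E2+C\sum_{\text{candidates}}|(u_j)_{\bar F}|\,|v_j|+\nu.\tag{9}$$

**Alignment.** Over any fixed length of time, the candidates keep total norm $o(1)$, and (9) gives $E+\int E=o(1)$. The same therefore holds over a length that tends to infinity slowly enough. Let $t_3$ be its end. By Lemma 11, a candidate with item $i$ then has direction $\chi_i+o(1)$, uniformly over the candidates.

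**The jump.** Let $\xi_i$ be the total Euclidean norm of the candidates with item $i$ at $t_3$, and put $\xi^2=\sum_i\xi_i^2$. Pass to a subsequence along which each $\xi_i/\xi$ converges. Let $F'\neq\emptyset$ be the set of items with positive limit.

All labels of level $l$ have the same norm $Y\ge1$. Compare a candidate with item $i$ to
$$v_j^*=|v_j(t_3)|\,f_i(t)\,\chi_i,\qquad \dot f_i=\big(Y-\tfrac12\xi_i^2f_i^2\big)f_i,\qquad f_i(t_3)=1.$$
The reference residual is $0$ on $\bar F$, is $(1-\xi_i^2f_i^2/(2Y))\,y_i$ on these items, and is $y$ elsewhere. Put
$$g(t)=\xi e^{Y(t-t_3)},\qquad \kappa(t)=\max_j\frac{|v_j-v_j^*|}{|v_j(t_3)|\,e^{Y(t-t_3)}}.$$
While $\kappa\le1$, we have $\|r-r^*\|\le E+C\kappa g^2+\nu$. The reference has no activations on $\bar F$, so the sum in (9) is at most $2\kappa g^2$. Lemma 10(a) and (9) give
$$\dot\kappa\le2E+C\kappa g^2+\nu,\qquad \frac d{dt}(\kappa+6E)\le-E+C\kappa g^2+\nu.$$
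Up to the time when $g$ reaches a fixed value $G$, we have $\int g^2\le G^2$. Grönwall's inequality gives $\kappa+E+\int E=o(1)$. On this interval, $f_ie^{-Y(t-t_3)}$ is bounded below, so each candidate keeps its item.

The same conclusions, together with $\kappa G^2=o(1)$, hold for some $G\to\infty$. At the end, $\xi_i^2f_i^2$ tends to $2Y$ for $i\in F'$, and to $0$ otherwise. Each settled neuron has moved by $o(1)$ times its own norm. Since $\xi\ge\alpha^{C\delta_l}$, the step takes time at most $C\delta_l\tau$, and so ends before $\bar t_l$.

This proves the hypothesis for $F\cup F'$. After at most $|I|$ steps, $F=I$.

### C.4 Phase 4: Convergence

There are now no candidates, and (9) reads $\dot E\le-E/2+\nu$ until $\bar t_L$. At that time the loss is negligible, and the network is still within $o(1)$ of a table for $I$.

We use the inequality of Łojasiewicz (1963) in the following form. For a polynomial $\Phi\ge0$ and a compact set, there are $c',\vartheta>0$ such that $|\nabla\Phi|\ge c'\Phi^{1-\vartheta}$ at every point of the set where $\Phi\le c'$.

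For each of the finitely many choices of masks, the loss is a polynomial in the remaining coordinates, and (1) is its gradient flow. Take common constants on a ball that contains every point within distance $2$ of a table. They do not depend on $\alpha$. Inside this ball,
$$-\frac d{dt}\mathcal L^\vartheta\ge c'\vartheta\,\|\dot\theta\|,\qquad \dot{\mathcal L}\le-c'^2\mathcal L^{2-2\vartheta}.$$
So the rest of the trajectory has negligible length, and $\mathcal L\to0$. This contradicts the choice of the sequence and proves Proposition 8. ∎

## D Proof of Theorem 5

For $0<\eta<1$, the three label values have negative pairwise inner products. We claim that a stable mask contains only one of them.

Let the mask contain $N_c$ points with label $y_c$. Let $a$ be a top eigenvector with $V_c=\langle a,y_c\rangle\ge0$ whenever $N_c>0$. Then
$$(\lambda^2-N_c|y_c|^2)\,V_c=\sum_{c'\neq c}N_{c'}\langle y_c,y_{c'}\rangle V_{c'}.$$
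Some label $c'$ of the mask has $V_{c'}>0$. For any other label $c$ of the mask, the left side would be non-negative and the right side negative. So the last point lies in $T_j$ only if $T_j=\{n\}$, and then $\lambda(T_j)=1/2$.

Now take $\eta=0$, and suppose that the initial mask meets both large classes. Their activations are $u_i(0)\pm\int_0^tp$, where $p$ is the first coordinate of $a$. The two classes therefore never lose points at the same time.

Suppose that one of them, say the negative class, is the first to be lost entirely. At that time $p\ge0$. Afterwards $\dot p>0$, so the positive class loses no more points. Hence in every case $T_j$ contains a point of a large class, and $\lambda(T_j)\ge1$.

By item 1 of Proposition 2, $|v_j^\circ(t)|>|v_j^\circ(0)|e^{t/2}$ for some $t$. By item 3, this remains true for small $\eta>0$. Item 2 then gives $\lambda(T_j)>1/2$, so $n\notin T_j$.

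The initial mask contains $n$ and misses a whole large class with probability at most $2^{-n_1}$. By Fatou's lemma, $\mathbb P(n\in T_j)\le2^{1-n_1}\le3\cdot2^{-n/2}$ for small $\eta$. A union bound over the neurons and item 3 of Proposition 2 complete the proof. ∎

## E Auxiliary results

**Lemma 10 (Comparison).** *Let $J$ be a set of neurons. On some interval, let curves $v_j^*=(a_j^*,u_j^*)$, $j\in J$, satisfy $\dot v_j^*=H_{S_j(t)}[r^*]v_j^*$, with $u_j^*$ supported in $S_j(t)$. Let $\Lambda(t)$ bound the operator norms of these matrices. Put $D_j=|v_j-v_j^*|$ and $D^2=\sum_JD_j^2$.*

*(a) We have $\dot D_j\le\Lambda D_j+\|r-r^*\|\,|v_j|$.*

*(b) Let $g=\sum_J(u_ja_j^\top-u_j^*a_j^{*\top})$ and $e=r-r^*+g$. Then $\frac d{dt}D^2\le2\Lambda D^2+D^4/4+\|e\|^2$.*

In our applications, $e$ consists of the change in the labels and the output of the neurons outside $J$.

*Proof.* The difference $\Delta_j=v_j-v_j^*$ satisfies
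$$\dot\Delta_j=H_{S_j}[r^*]\Delta_j+H_{S_j}[r-r^*]v_j,$$
which gives (a). For (b), let $Q=\sum_J(u_j-u_j^*)(a_j-a_j^*)^\top$, so that $\|Q\|\le D^2/2$. Then
$$\sum_J\langle\Delta_j,H_{S_j}[r-r^*]v_j\rangle=\langle e-g,\,g+Q\rangle\le\tfrac14\|e+Q\|^2\le\tfrac12\|e\|^2+\tfrac18D^4.\qquad∎$$

Call a residual *$\epsilon$-tame* if $|r_s|\le\epsilon$ for every anchor, and $r_i$ is within $\epsilon$ of the segment $[0,y_i]$ for every item.

**Lemma 11 (Dormant followers).** *For each $c>0$, the following holds for small enough $\epsilon$ and $\eta$. On an interval starting at $t'$, let the residual be $\epsilon$-tame, with $|r_i-y_i|\le\epsilon$ for some item $i$. Suppose that a follower has $\min(u_i,\langle a,y_i\rangle)\ge c|a|$ at $t'$.*

*Then this bound persists with a smaller constant, and $\langle a,y_i\rangle$ increases. If in addition all other points in its mask have residual at most $\epsilon$, then*
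$$\frac d{dt}\log\langle v,\chi_i\rangle\ge0.9,\qquad \Big|\frac v{|v|}-\chi_i\Big|\le C\big(e^{-(t-t')}+\epsilon\big).$$

*Proof.* By tameness, $\dot a=\sum_{i'}\phi_{i'}u_{i'}y_{i'}+O(\epsilon|a|)$, where the sum is over the items of the mask, $\phi_{i'}\in[0,1]$ and $\phi_i=1$. By Lemma 7, these labels have pairwise inner products at least $1/2$.

Put $f=\langle a,y_i\rangle$ and $U=\sum_{i'}\phi_{i'}u_{i'}$, so that $u_i\le U\le C|a|$. Then
$$\dot f\ge U/2-C\epsilon|a|,\qquad \frac d{dt}|a|\le CU+C\epsilon|a|,\qquad \dot u_i\ge f-\epsilon|a|.$$
Choose $c_1\le c$ small, then $c_2\ll c_1$, and then $\epsilon\ll c_2$. On the boundary of the cone $\{f\ge c_1|a|,\ u_i\ge c_2|a|\}$, these inequalities point strictly inwards. So the cone is invariant, and $\dot f>0$ in it.

Under the additional hypothesis, $\dot v=H_{\{i\}}[y]v+O(\epsilon|v|)$. This matrix has eigenvalue $|y_i|\ge1$ on $\chi_i$ and is negative semidefinite on $\chi_i^\perp$. In the cone, $\langle v,\chi_i\rangle$ is at least a constant times $|v|$, which gives the growth rate.

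Let $\kappa$ be the norm of the component of $v$ in $\chi_i^\perp$, divided by $\langle v,\chi_i\rangle$. It is bounded and satisfies $\dot\kappa\le-\kappa+C\epsilon$, which gives the alignment. ∎
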